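# Necessary and sufficient conditions for the existence of consistent regression estimators with randomly truncated data

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask when a regression function can be consistently estimated from left-truncated data if the truncation may depend on the covariates. We assume that the response and the truncation variable are conditionally independent and untied, and that every individual has a positive inclusion probability. The regression function is then identified, but this does not suffice. Let $R$ be the ratio of an individual's inclusion probability to the smallest one that the covariates allow at the same response. For responses in $[0,1]$ and a model defined by tail bounds on $R$, a consistent estimator exists if and only if each bound has a finite mean. If the bounds are placed instead on the inverse inclusion probability, one exists if and only if they form a tight family. A finite-mean criterion, for $R$ and its mirror image, also decides whether the truncation probability and the covariate distribution can be estimated, in models that allow all bounded ratios. These two parameters have no consistent estimator even among laws with smooth densities and an unknown positive overlap constant. The estimators are explicit. The main one is also consistent for every bounded response with a continuous regression function, however the truncation depends on the covariates.

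**Keywords** Covariate-dependent truncation · Nonparametric regression · Overlap · Product-limit estimator · Truncated data · Universal consistency

## 1 Introduction

Let $\mathbb P$ be the law of a triple $(X,Y,T)$. The covariate $X\in\mathbb R^s$ has law $\mu$ and distribution function (df) $V$, the response $Y$ has df $F$, and the truncation variable $T$ has df $G$. Our main target is

$$m(x)=\mathbb E[Y\mid X=x]. \tag{1}$$

An individual is recorded only when $Y\ge T$, which has probability $\alpha$. The data $(X_i,Y_i,T_i)$, $1\le i\le n$, are therefore iid with law $\mathbf P=\mathbb P(\,\cdot\mid Y\ge T)$. We write $\mathbb E$ and $\mathbf E$ for the two expectations.

With complete data, Stone (1977) showed that a single estimator of $m$ can be consistent for all laws with an integrable response. Results of this kind for censored responses are due to Carbonez et al. (1995) and Kohler et al. (2002).

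For truncated data without covariates, the basic tool is the product-limit estimator of Lynden-Bell (1971); see Woodroofe (1985), He and Yang (1998) and Stute and Wang (2008). Ould-Saïd and Lemdani (2006) adapted the idea of Carbonez et al. to truncation. They estimated $m$ and $V$ by weighting each observation with the inverse of an estimate of $G(Y_i)$. Besides density and moment conditions, they assumed that

$$T\text{ is independent of }(X,Y),\qquad a_G<a_F,\qquad b_G\le b_F, \tag{2}$$

where $a_L$ and $b_L$ are the endpoints of a df $L$.

In applications $T$ often depends on $X$, and one assumes only that $Y$ and $T$ are independent given $X$. In this model the conditional product-limit estimator and its mean have been studied under smoothness conditions on the conditional distributions (Iglesias-Pérez and González-Manteiga 1999; Pons 2007; Linton et al. 2011). Wang et al. (2024) and Morenz et al. (2024) estimate marginal parameters efficiently, assuming support conditions and sufficiently accurate estimators of the conditional distributions. These works give sufficient conditions for particular procedures. We know of none that determines whether a consistent estimator exists at all.

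Our aim is to settle this question for models defined by tail bounds. Under the standing assumptions (3) and (4) below, we prove the following.

- For $0\le Y\le1$, the independence in (2) can be relaxed exactly as far as integrability of a ratio $R$, which equals 1 under independence. Overlap conditions can replace it exactly when they are uniform over the model (Theorem 4.2).
- Every estimator of $m$ that is consistent under (2) is inconsistent at some law under which *no individual is ever truncated* (Theorem 4.2).
- For $\alpha$, $V$ and the joint df of $(X,Y)$, in models that allow all bounded ratios, the criterion is integrability of $R$ and of its mirror image (Theorem 4.3).
- Smooth densities and strict overlap with an unknown constant do not suffice for $\alpha$, $V$ or $F$. For unbounded responses they do not suffice for $L^1$ estimation of $m$ either (Theorem 4.4).

On the positive side, Theorem 4.1 gives one explicit estimator that covers the integrable case. For bounded responses it also covers every continuous $m$, with no further condition on the truncation. Our results concern consistency, and we give no rates.

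Several ideas are borrowed. Averaging over the observations that are least affected by selection goes back to Heckman (1990) and Andrews and Schafgans (1998). One proof uses the selection rule of Lepski (1990). The negative results use a diagonal argument with rapidly oscillating functions, as Morvai et al. (1999) did for non-random sequences. Rough selection probabilities were used by Robins and Ritov (1997) to rule out *uniform* consistency with missing data. Here consistency fails at a single fixed law, with iid observations.

Section 2 treats identification and Sect. 3 defines the estimators. The results are stated in Sect. 4, illustrated in Sect. 5 and proved in Sect. 6.

## 2 Identification under covariate-dependent truncation

Let $F_x$ and $G_x$ be the dfs of $Y$ and $T$ given $X=x$, and put $S_x=1-F_x$. We call $\mathbb P$ *admissible* if

$$Y\text{ and }T\text{ are independent given }X,\qquad \mathbb P(Y=T)=0, \tag{3}$$

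$$\pi:=G_X(Y)>0\quad\text{a.s.} \tag{4}$$

Here $\pi=\mathbb P(T\le Y\mid X,Y)$ is the inclusion probability. Without (4), part of the population could never be sampled. All laws below are admissible, and statements about a point $x$ hold for $\mu$-almost every $x$.

The $\mathbf P$-law of $(X,Y)$ has density $\pi/\alpha$ with respect to its $\mathbb P$-law. Put $\alpha(x)=\mathbb E[\pi\mid X=x]>0$. The observed covariate law $\mu^*(dx)=\alpha(x)\mu(dx)/\alpha$ has the same null sets as $\mu$. The conditional dfs of $Y$ and $T$ under $\mathbf P$ satisfy

$$F_x^*(dy)=\frac{G_x(y)F_x(dy)}{\alpha(x)},\qquad G_x^*(dt)=\frac{S_x(t-)G_x(dt)}{\alpha(x)},\qquad G_x^*-F_x^*=\frac{G_xS_x}{\alpha(x)}. \tag{5}$$

Since $S_x$ is nonincreasing, $G_x^*\ge G_x$. Hence both dfs have the same left endpoint $a_x\ge-\infty$. By (4), $F_x$ has no mass below $a_x$. An atom of $F_x$ at $a_x$ would force one of $G_x$, which (3) excludes. Thus

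$$F_x(a_x)=0. \tag{6}$$

Suppose $\mathbb E|Y|<\infty$, and for $t>a_x$ let $M_x(t)=\mathbf E[Y\mid X=x,\,T\le t]$. This is an average of the numbers $\mathbb E[Y\mid X=x,\,Y\ge t']$ over $a_x\le t'\le t$. Each of them is at least $m(x)$, and by (6) they tend to $m(x)$ as $t'\downarrow a_x$. Therefore

$$m(x)=\inf_{t>a_x}M_x(t)=\lim_{t\downarrow a_x}M_x(t), \tag{7}$$

and $m$ is identified. If $0\le Y\le1$, each of these numbers is at most $m(x)+F_x(t'-)$, so

$$M_x(t)\le m(x)+F_x(t). \tag{8}$$

The same limit, with $\mathbb 1_{\{Y\le y\}}$ in place of $Y$, identifies $F_x$. If also $S_X(T-)>0$ a.s., then $1/\alpha(x)=\mathbf E[1/S_x(T-)\mid X=x]$, so $\alpha$, $V$ and $F$ are identified too.

To measure the departure from (2), let

$$\underline G(y)=\operatorname*{ess\,inf}_xG_x(y),\qquad \underline S(t)=\operatorname*{ess\,inf}_xS_x(t-),$$

the essential infima being taken with respect to $\mu$. Define

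$$R=\frac{G_X(Y)}{\underline G(Y)},\qquad R'=\frac{S_X(T-)}{\underline S(T)}, \tag{9}$$

with the value $\infty$ when the denominator vanishes. Monotonicity and one-sided continuity give $R,R'\ge1$ a.s. If $T$ is independent of $(X,Y)$, then $R=1$. The *mirror map* $(X,Y,T)\mapsto(X,-T,-Y)$ preserves the event $\{Y\ge T\}$ and exchanges $R$ and $R'$.

## 3 Construction of the estimators

Let $\Delta=\Delta_n(x)$ be the closed ball with centre $x$ and radius $h_n$. Let $\mathcal I=\{i:X_i\in\Delta\}$ and $\nu=|\mathcal I|$. Denote by $F_n^*$ and $G_n^*$ the empirical dfs of the $Y_i$ and of the $T_i$ with $i\in\mathcal I$. The local estimators below are set to 0 when $\nu=0$.

The conditional product-limit estimator and its mean are

$$1-F_n(y\mid x)=\prod_{z\le y}\left\{1-\frac{F_n^*(z)-F_n^*(z-)}{G_n^*(z)-F_n^*(z-)}\right\},\qquad m_n^{\rm P}(x)=\int y\,F_n(dy\mid x), \tag{10}$$

where $z$ runs over the jumps of $F_n^*$. The last factor vanishes, so $F_n(\cdot\mid x)$ is a df.

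Formula (7) suggests a second estimator, which averages over the earliest entrants. For $0<\varepsilon\le1$ put

$$m_{n,\varepsilon}(x)=\min_{t:\ G_n^*(t)\ge\varepsilon}\ \frac{\sum_{i\in\mathcal I}Y_i\,\mathbb 1_{\{T_i\le t\}}}{\sum_{i\in\mathcal I}\mathbb 1_{\{T_i\le t\}}}, \tag{11}$$

and let $m_n^{\rm E}(x)$ be its value at $\varepsilon=\nu^{-1/2}$. We shall see that, asymptotically, neither estimator exceeds $m(x)$. We therefore take

$$\hat m_n(x)=\max\{m_n^{\rm P}(x),\,m_n^{\rm E}(x)\}. \tag{12}$$

For $\alpha$ and $V$ we need weights. Apply (10) to the mirrored data and call the result $F_n^{\rm mir}$. Then $G_n(y\mid x)=1-F_n^{\rm mir}(-y\mid x)$ estimates $G_x(y)$. It may be far too small, so we give it a floor.

Let $\mathcal D$ be the countable family of sets $A\times(w,\infty)$, with $A$ a dyadic cube and $w$ rational. With $\mathbf P_n$ the empirical measure, set

$$\Gamma_n(y)=1\wedge\inf_{D\in\mathcal D}\frac{\mathbf P_n\{(X,Y)\in D,\ T\le y\}+n^{-1/4}}{\mathbf P_n\{(X,Y)\in D\}-n^{-1/4}},\qquad \pi_n(x,y)=G_n(y\mid x)\vee\Gamma_n(y),$$

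where only positive denominators are used. Compute $\pi_{n'}$ from the first $n'=\lfloor n/2\rfloor$ observations and define

$$\frac1{\alpha_n}=\frac1{n-n'}\sum_{i>n'}\frac1{\pi_{n'}(X_i,Y_i)},\qquad \mathbf F_n(x,y)=\frac{\alpha_n}{n-n'}\sum_{i>n'}\frac{\mathbb 1_{\{X_i\le x,\,Y_i\le y\}}}{\pi_{n'}(X_i,Y_i)}. \tag{13}$$

The latter estimates the joint df $\mathbf F$ of $(X,Y)$. Its first marginal is the estimator of $V$ of Ould-Saïd and Lemdani (2006), with new weights.

## 4 Assumptions and main results

The bandwidth always satisfies

**(A)** $h_n\to0$ and $nh_n^s\to\infty$.

The first theorem uses either of two conditions.

**(B1)** $\mathbb E[(1+|Y|)R]<\infty$.

**(B2)** Some version of $m$ is lower semicontinuous at $\mu$-almost every point, and $\operatorname{Var}(Y\mid X)$ is bounded.

**Theorem 4.1** *Let $\mathbb P$ be admissible with $\mathbb E|Y|<\infty$. For $\mu$-almost every $x$,*

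$$(\hat m_n(x)-m(x))^+\longrightarrow0\quad\text{in probability}.$$

*Under (B1) or (B2), $\hat m_n(x)\to m(x)$ in probability for $\mu$-almost every $x$. If moreover $Y$ is bounded, then $\mathbf E\int|\hat m_n-m|^p\,d\mu\to0$ for every $1\le p<\infty$.*

*Remark 1* When $T$ is independent of $(X,Y)$, (B1) reduces to $\mathbb E|Y|<\infty$. No density, no smoothness and no gap between $a_G$ and $a_F$ is needed. Condition (B2) places no restriction on $G_x$ beyond admissibility.

To state the converse, we allow as an estimator any sequence of Borel functions of the data (and of $x$, when the target is a function). An estimator of $m$ is *consistent* at $\mathbb P$ if its $L^1(\mu)$ error tends to 0 in probability. It is consistent *on a model* if it is consistent at each law of the model. No uniformity is required.

Let $\mathcal W$ be a nonempty family of probability laws on $[1,\infty)$. We write $Z\preceq\mathcal W$ if some $W\in\mathcal W$ satisfies

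$$\mathbb P(Z>z)\le W(z,\infty)\quad\text{for all }z\ge1.$$

Moment conditions, tail conditions and boundedness, with known or unknown constants, all have this form. The family is *tight* if $\sup_{W\in\mathcal W}W(z,\infty)\to0$ as $z\to\infty$.

**Theorem 4.2** *Consider admissible laws with $0\le Y\le1$.*

*(i) An estimator of $m$ that is consistent on the model $\{R\preceq\mathcal W\}$ exists if and only if every $W\in\mathcal W$ has a finite mean. In that case $\hat m_n$ is one.*

*(ii) An estimator of $m$ that is consistent on the model $\{1/\pi\preceq\mathcal W\}$ exists if and only if $\mathcal W$ is tight.*

*(iii) Let $W$ have an infinite mean. Suppose an estimator of $m$ is consistent whenever (2) holds with $T$ uniform on $(0,1)$. Then it is inconsistent at some law with $\alpha=1$ and $R\preceq\{W\}$.*

*Remark 2* The two criteria differ in kind. In (i) each law may have its own unknown bound. In (ii) the bound must be uniform over the model, although only pointwise consistency is asked for. Both are statements about models: a particular law with $\mathbb ER=\infty$ may still be covered by (B2).

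**Theorem 4.3** *Suppose that $\mathcal W$ and $\mathcal W'$ both contain all point masses. On the model of admissible laws with $R\preceq\mathcal W$ and $R'\preceq\mathcal W'$, the following are equivalent:*

*(a) every law in $\mathcal W\cup\mathcal W'$ has a finite mean;*

*(b) $\alpha$ has a consistent estimator;*

*(c) $V$ has an estimator that is consistent at every point;*

*(d) $\mathbf F$ has an estimator that is consistent in the supremum norm.*

*Moreover, the estimators (13) are consistent at every admissible law with $\mathbb E(R+R')<\infty$.*

The counterexamples behind Theorems 4.2 and 4.3 are discontinuous in $x$. For $m$ and a bounded response this is unavoidable, by (B2). Otherwise smoothness is no protection.

Take $s=1$, and let $\mathcal S$ be the set of admissible laws such that:

- $(X,Y,T)$ has a $C^\infty$ density on $\mathbb R^3$, and $m$ is $C^\infty$;
- $\mathbb Ee^{t|Y|}<\infty$ for all $t$;
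- $G_X(Y)\ge\delta$ and $S_X(T-)\ge\delta$ a.s., for some $\delta>0$ depending on the law.

**Theorem 4.4** *The parameters $\alpha$, $V(0)$, $F(0)$ and $m$ are identified on $\mathcal S$, but none of them has an estimator that is consistent on $\mathcal S$ (for $m$, in $L^1(\mu)$). More precisely, an estimator that is consistent at all laws of $\mathcal S$ with $\alpha<1$ is inconsistent at a law of $\mathcal S$ with $\alpha=1$ and a standard normal covariate.*

## 5 Examples

### 5.1 Models with a consistent estimator

In the simulations of Ould-Saïd and Lemdani (2006), the errors and $T$ are normal. Then $a_G=a_F=-\infty$, so (2) fails. Since $R=1$, Theorem 4.1 applies to $\hat m_n$.

Let $\kappa$ be an unknown measurable function with values in $[\kappa_0,\kappa_1]\subset(0,\infty)$. If $T$ follows a proportional hazards model, $1-G_x=(1-G_0)^{\kappa(x)}$, then concavity in $\kappa$ gives $R\le\kappa_1/\kappa_0$. If instead $G_x=G_0^{\kappa(x)}$, then $R\le G_0(Y)^{\kappa_0-\kappa_1}$, and (B1) follows from a moment condition.

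Assumption 3 of Wang et al. (2024) requires constants $\tau_1,\tau_2$ and $\delta>0$ with

$$Y\ge\tau_1,\qquad T\le\tau_2,\qquad G_X(\tau_1)\ge\delta,\qquad S_X(\tau_2)\ge\delta\qquad\text{a.s.} \tag{14}$$

Then $R,R'\le1/\delta$. So (13) is consistent with no further condition on $F_x$ or $G_x$.

### 5.2 Models without one

Wang et al. (2024, Assumption 3′) also consider a version of (14) in which $\tau_1$ and $\tau_2$ depend on $x$. All laws built in the proof of Theorem 4.4 satisfy (14) with such endpoints. This weaker condition therefore preserves identification but does not by itself allow consistent estimation. Their assumptions on the preliminary estimators are essential.

Now let $0\le Y\le1$. On the model $\mathbb P(R>z)\le z^{-1}(1+\log z)^{-b}$, $z\ge1$, with $b\ge0$, the function $m$ has a consistent estimator if and only if $b>1$.

Finally, $\mathbb E[1/\pi]<\infty$ is the conditional form of Woodroofe's condition $\int dF/G<\infty$. By Theorem 4.2(ii), a known bound on $\mathbb E[1/\pi]$ suffices for estimating $m$. Its mere finiteness does not, and neither does an unknown positive lower bound on $\pi$.

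## 6 Proofs

We use two facts valid for any probability measure $\lambda$ on $\mathbb R^s$ (Devroye 1981, Lemmas 2.1 and 2.2). At $\lambda$-almost every $x$, the averages of a given $g\in L^1(\lambda)$ over balls centred at $x$ tend to $g(x)$ as the radius $h$ tends to 0. Also, $h^s$ divided by the measure of the ball has a finite limit.

**Lemma 6.1** *If $\mathbf E|\varphi(X,Y,T)|<\infty$, then for almost every $x$ we have $\nu\to\infty$ and*

$$\nu^{-1}\sum_{i\in\mathcal I}\varphi(X_i,Y_i,T_i)\longrightarrow\mathbf E[\varphi\mid X=x]\quad\text{in probability}.$$

*Proof* The second fact and (A) give $n\mu^*(\Delta)\to\infty$, so $\nu\to\infty$. Given $\mathcal I$, the retained observations are iid with law $\mathbf P(\cdot\mid X\in\Delta)$. For bounded $\varphi$, use Chebyshev's inequality and the first fact. In general, cut $\varphi$ at an integer level $L$. Under $\mathbf P(\cdot\mid X\in\Delta)$, the mean of $|\varphi|\mathbb 1_{\{|\varphi|>L\}}$ tends to its conditional mean at $x$, which is small for large $L$. □

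Only countably many functions $\varphi$ are used below, so one null set serves for all of them. Limits of random quantities are in probability.

**Lemma 6.2** *Let $\mathbb E|Y|<\infty$. For almost every $x$:*

*(a) $(m_n^{\rm E}(x)-m(x))^+\to0$;*

*(b) under (B2), $m_n^{\rm E}(x)\to m(x)$;*

*(c) if $0\le Y\le1$, $0<\varepsilon<1$ and $\beta_\varepsilon(x)=\mathbb P(\pi\le\varepsilon\mid X=x)$, then*

$$\big(|m_{n,\varepsilon}(x)-m(x)|-\beta_\varepsilon(x)\big)^+\to0.$$

*Proof* We begin with the upper bounds. A rational $t>a_x$ has $G_x^*(t)>0$. With probability tending to 1 it is therefore allowed in the minimum defining $m_n^{\rm E}$. Its average tends to $M_x(t)$ by Lemma 6.1, and (a) follows from (7).

For (c), let $t_\varepsilon=\inf\{t:G_x(t)>\varepsilon\}$. A rational $t>t_\varepsilon$ has $G_x^*(t)\ge G_x(t)>\varepsilon$. Hence, by (8),

$$m_{n,\varepsilon}(x)\le m(x)+F_x(t)+o_{\mathbf P}(1).$$

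Let $t\downarrow t_\varepsilon$. We have $G_x\le\varepsilon$ to the left of $t_\varepsilon$. If $F_x$ has an atom at $t_\varepsilon$, then $G_x$ is continuous there by (3), so $G_x(t_\varepsilon)\le\varepsilon$ as well. Thus $F_x(t_\varepsilon)\le\beta_\varepsilon(x)$.

For the lower bounds, condition on all the pairs $(X_i,T_i)$. The $Y_i$ are then independent, and $Y_i$ has the law $F_{X_i}$ conditioned on $[T_i,\infty)$. By the quantile coupling, $Y_i\ge Y_i'$, where the $Y_i'$ are conditionally independent with dfs $F_{X_i}$.

Order $\mathcal I$ by increasing $T_i$. Each average in (11) is taken over an initial segment of length at least $\varepsilon\nu$. Let $\sigma^2$ bound $\operatorname{Var}(Y\mid X)$. By the inequality of Hájek and Rényi (1955), the conditional probability that the average of $Y_i'-m(X_i)$ over some such segment exceeds $\eta$ in absolute value is at most $2\sigma^2/(\eta^2\varepsilon\nu)$. This tends to 0, both for fixed $\varepsilon$ and for $\varepsilon=\nu^{-1/2}$.

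It remains to bound the averages of $m(X_i)$ from below. In (b), semicontinuity gives $m\ge m(x)-\eta$ on $\Delta$ for large $n$. In (c), these averages differ from $m(x)$ by at most $(\varepsilon\nu)^{-1}\sum_{i\in\mathcal I}|m(X_i)-m(x)|$. This tends to 0, by Lemma 6.1 applied to $|m(X)-q|$ for rational $q$. □

We turn to the product-limit estimator. Let $\Pi_n(u,w)$ be the product of the factors in (10) with $u<z\le w$.

**Lemma 6.3** *For almost every $x$ and all rationals $u<w$ with $G_x(u)S_x(u)>0$, we have $\Pi_n(u,w)\to S_x(w)/S_x(u)$.*

*Proof* Put

$$c=G_x^*(u)-F_x^*(u)>0,\qquad f=F_x^*(w)-F_x^*(u),\qquad g=G_x^*(w)-G_x^*(u).$$

Their empirical versions $c_n,f_n,g_n$ converge to them by Lemma 6.1. Each factor in (10) increases with $G_n^*(z)$. Replacing $G_n^*(z)$ by $G_n^*(u)$, or by $G_n^*(w)$, makes the product telescope. Thus, when $c_n>0$,

$$1-\frac{f_n}{c_n}\le\Pi_n(u,w)\le1-\frac{f_n}{c_n+g_n}, \tag{15}$$

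the left inequality being trivial if $f_n\ge c_n$.

By (5), $\alpha(x)f$ lies between $G_x(u)\{S_x(u)-S_x(w)\}$ and $G_x(w)\{S_x(u)-S_x(w)\}$. Also $\alpha(x)c=G_x(u)S_x(u)$ and $\alpha(x)(c+g-f)=G_x(w)S_x(w)$. It follows that

$$1-\frac fc\le\frac{S_x(w)}{S_x(u)}\le1-\frac f{c+g}. \tag{16}$$

The two bounds differ by at most $fg/c^2$.

If $S_x(w)=0$, then $c+g-f=0$, and (15) gives the claim. Otherwise $G_x^*-F_x^*\ge\kappa:=G_x(u)S_x(w)/\alpha(x)>0$ on $[u,w]$. Split $(u,w]$ at rational points into intervals of length at most $\eta$, with masses $f_j$ and $g_j$, and apply (15) and (16) to each. We get

$$\left|\Pi_n(u,w)-\frac{S_x(w)}{S_x(u)}\right|\le\kappa^{-2}\sum_jf_jg_j+o_{\mathbf P}(1)\le\kappa^{-2}(F_x^*\otimes G_x^*)\{|y-t|\le\eta\}+o_{\mathbf P}(1).$$

The diagonal is null for $F_x\otimes G_x$ by (3), and hence for $F_x^*\otimes G_x^*$. Let $\eta\to0$. □

The ratio $R$ enters through the next lemma, which controls the left tail.

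**Lemma 6.4** *Let $\varphi\ge1$ satisfy $\mathbb E[\varphi(Y)R]<\infty$. For almost every $x$, as $u\downarrow a_x$ through rational values,*

$$\limsup_n\mathbf E\int_{y\le u}\varphi(y)\,F_n(dy\mid x)\longrightarrow0.$$

*Proof* Let $K(y)=\#\{j\in\mathcal I:T_j\le y\le Y_j\}$. Each $i\in\mathcal I$ contributes a mass of at most $1/K(Y_i)$ to $F_n(\cdot\mid x)$. Given the $i$th observation, $K(Y_i)-1$ is binomial with parameters $n-1$ and $p(Y_i)$, where $p(y)=\mathbf P(X\in\Delta,\ T\le y\le Y)$. So the conditional mean of $1/K(Y_i)$ is at most $1/\{np(Y_i)\}$. For $y\le u$,

$$\alpha\,p(y)=\int_\Delta G_{x'}(y)S_{x'}(y-)\,\mu(dx')\ge\underline G(y)\,\mathbb P(X\in\Delta,\ Y>u).$$

Summing over $i$ and using the density $\pi/\alpha$, we obtain

$$\mathbf E\int_{y\le u}\varphi\,dF_n\le\mathbf E\left[\frac{\varphi(Y)\mathbb 1_{\{X\in\Delta,\,Y\le u\}}}{p(Y)}\right]\le\frac{\mathbb E[\varphi(Y)R\,\mathbb 1_{\{X\in\Delta,\,Y\le u\}}]}{\mathbb P(X\in\Delta,\ Y>u)}.$$

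When $S_x(u)>0$, the right side tends to $\mathbb E[\varphi(Y)R\,\mathbb 1_{\{Y\le u\}}\mid X=x]/S_x(u)$. By (6) and dominated convergence, this vanishes as $u\downarrow a_x$. □

**Lemma 6.5** *For almost every $x$:*

*(a) if $\mathbb ER<\infty$, then $F_n(y\mid x)\to F_x(y)$ at each continuity point $y$ of $F_x$;*

*(b) if $\mathbb E|Y|<\infty$, then $(m_n^{\rm P}(x)-m(x))^+\to0$;*

*(c) under (B1), $m_n^{\rm P}(x)\to m(x)$.*

*Proof* Let $u>a_x$ be rational with $S_x(u)>0$. For $w>u$,

$$1-F_n(w\mid x)=\{1-F_n(u\mid x)\}\,\Pi_n(u,w).$$

Use Lemma 6.3 and Lemma 6.4 with $\varphi=1$, and let $u\downarrow a_x$. This gives $F_n(w\mid x)\to F_x(w)$ at every rational $w>a_x$. Monotonicity and (6) yield (a).

With probability tending to 1 we have $F_n^*(u)<1$. Then $\Pi_n(u,\cdot)$ is a survival function, with mean $e_n=u+\int_u^\infty\Pi_n(u,y)\,dy$. Replacing $G_n^*(z)$ by 1 in (10) shows that

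$$\Pi_n(u,y)\le\frac{1-F_n^*(y)}{1-F_n^*(u)}.$$

For an integer $L$, Lemma 6.1 gives $\int_L^\infty(1-F_n^*)\,dy\to\mathbf E[(Y-L)^+\mid X=x]$, which is small for large $L$. On $[u,L]$, use Lemma 6.3 and monotonicity. It follows that $e_n\to\mathbb E[Y\mid X=x,\,Y>u]$, and this limit tends to $m(x)$ as $u\downarrow a_x$. Finally,

$$0\le e_n-m_n^{\rm P}(x)=\int_{y\le u}(e_n-y)\,dF_n\le(1+|e_n|)\int_{y\le u}(1+|y|)\,dF_n.$$

The first inequality gives (b). The last one, with Lemma 6.4, gives (c). □

*Proof of Theorem 4.1* The one-sided statement follows from Lemmas 6.2(a) and 6.5(b). Since $\hat m_n$ dominates both of its components, Lemma 6.5(c) or Lemma 6.2(b) supplies the other side. If $Y$ is bounded, so is $\hat m_n$, and we conclude by Fubini's theorem and dominated convergence. □

*Proof of Theorem 4.2, sufficiency* In (i), $\mathbb ER<\infty$, so Theorem 4.1 applies.

In (ii), tightness implies that $\psi(\varepsilon)=\sup\mathbb P(\pi\le\varepsilon)\to0$ as $\varepsilon\to0$, the supremum being over the model. Hence $\alpha=\mathbb E\pi\ge\alpha_0$ for a known $\alpha_0>0$, and $\mu^*\le\mu/\alpha_0$. Choose $\varepsilon_j\in(0,1)$ with $\psi(\varepsilon_j)/\alpha_0<2^{-j}$. Let $f_j=m_{n',\varepsilon_j}$, computed from the first $n'$ observations.

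Write $\|\cdot\|_*$ for the $L^1(\mu^*)$ norm, and $\|\cdot\|_n$ for its empirical version based on the $X_i$ with $i>n'$. We have $\|\beta_{\varepsilon_j}\|_*<2^{-j}$. So Lemma 6.2(c) and dominated convergence give, for each fixed $j$,

$$\mathbf P\{\|f_j-m\|_*\le2^{-j}\}\to1.$$

By Hoeffding's inequality, $\max_{i,j\le n}\big|\,\|f_i-f_j\|_n-\|f_i-f_j\|_*\big|\to0$.

Let $\hat\jmath$ be the largest $j\le n$ such that $\|f_j-f_i\|_n\le3\cdot2^{-i}$ for all $i\le j$. Any fixed $j$ has this property with probability tending to 1. In that case $\hat\jmath\ge j$, and

$$\|f_{\hat\jmath}-m\|_*\le4\cdot2^{-j}+o_{\mathbf P}(1).$$

Thus $\|f_{\hat\jmath}-m\|_*\to0$. The functions are bounded and $\mu\ll\mu^*$, so the convergence also holds in $L^1(\mu)$. □

*Proof of Theorem 4.3, sufficiency* Assume $\mathbb E(R+R')<\infty$. The mirrored law is admissible and has ratio $R'$. By Lemma 6.5(a), $G_n(y\mid x)\to G_x(y)$ at continuity points of $G_x$. By (3), these include $\mathbf P$-almost all $(x,y)$.

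Let $\Gamma(y)$ be the infimum of $\mathbf P\{T\le y\mid(X,Y)\in D\}$ over the sets $D\in\mathcal D$ of positive probability. We claim that, for almost every $x$,

$$\underline G(y)\le\Gamma(y)\le G_x(y)\quad\text{for all }y. \tag{17}$$

Indeed,

$$\mathbf P(T\le y\mid X,Y)=\min\{1,\,G_X(y)/G_X(Y)\}.$$

This is at least $\underline G(y)$, which proves the left inequality.

For the right one, take $y$ and $w$ rational with $G_x(w)S_x(w)>0$, and let the cube shrink to $x$. Martingale convergence gives

$$\Gamma(y)\le\mathbf P(T\le y\mid X=x,\,Y>w)\le G_x(y)/G_x(w).$$

Let $w$ increase to the right endpoint of $F_x$. The mirror image of (6) shows that $G_x(w)\to1$. Since $\Gamma$ is nondecreasing and $G_x$ is right-continuous, (17) follows for all $y$.

Boxes form a V-C class. So, on an event $\Omega_n$ of probability tending to 1, all the empirical probabilities in $\Gamma_n$ are within $n^{-1/4}$ of their means. On $\Omega_n$ we have $\Gamma_n\ge\Gamma\ge\underline G$. Moreover $(\Gamma_n(y)-\Gamma(y))^+\to0$ for each $y$. By (17), $\pi_n(x,y)\to G_x(y)$ for $\mathbf P$-almost all $(x,y)$.

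On $\Omega_n$, both $1/\pi_n(x,y)$ and $1/G_x(y)$ are at most $1/\underline G(y)$, and

$$\mathbf E[1/\underline G(Y)]=\mathbb ER/\alpha<\infty.$$

Dominated convergence yields $\int|1/\pi_n-1/\pi|\,d\mathbf P\to0$. By Markov's inequality, applied given the first $n'$ observations, we may replace $\pi_{n'}(X_i,Y_i)$ by $G_{X_i}(Y_i)$ in the averages in (13). The error is $o_{\mathbf P}(1)$, uniformly in $(x,y)$.

Now $\mathbf E[\mathbb 1_{\{X\le x,\,Y\le y\}}/\pi]=\mathbf F(x,y)/\alpha$. The Glivenko–Cantelli theorem with integrable envelope $1/\pi$ gives $\alpha_n\to\alpha$ and $\sup|\mathbf F_n-\mathbf F|\to0$. So (a) implies (b) and (d), and (d) clearly implies (c). □

We now prove the negative statements. It is enough to take $s=1$, since in Theorems 4.2 and 4.3 the other coordinates may be constant. We write $|\cdot|$ for Lebesgue measure and $\{x\}$ for the fractional part of $x$.

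**Lemma 6.6** *Let $K_1,\dots,K_J$ be finite signed measures on $\mathbb R^3$ whose variations have absolutely continuous first marginals. Let $\omega_1,\dots,\omega_J$ be bounded Borel functions of period 1, with means $\bar\omega_j$. Put*

$$H_\ell=\sum_j\omega_j(\ell x)K_j,\qquad \bar H=\sum_j\bar\omega_jK_j.$$

*Then $H_\ell^{\otimes n}(E)\to\bar H^{\otimes n}(E)$ as $\ell\to\infty$, for every $n$ and every Borel set $E$.*

*Proof* For $n=1$ this is Fejér's lemma: $\int\omega(\ell x)g(x)\,dx\to\bar\omega\int g$ for $g\in L^1$. The claim follows for finite disjoint unions of product sets. All the measures are bounded by $M^{\otimes n}$, where $M=\sum_j\|\omega_j\|_\infty|K_j|$. Any Borel set can be approximated in $M^{\otimes n}$-measure by such unions. □

Let $H(\mathbb P)$ be the restriction of $\mathbb P$ to $\{t\le y\}$, so that $\mathbf P=H(\mathbb P)/\alpha$. Let $\|\cdot\|$ denote the total variation distance, that is, the supremum over events.

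Each of our three constructions starts from $n_0=1$ and a law $\mathbb P_0$ with $\alpha=1$. At step $k\ge1$, given $\mathbb P_{k-1}$ and $\eta_k=2^{-k-3}/n_{k-1}$, it supplies:

1. laws $\mathbb P_{k,\ell}$, $\ell\ge1$, within $\eta_k$ of $\mathbb P_{k-1}$, such that $H(\mathbb P_{k,\ell})$ has the form in Lemma 6.6, with average $\bar H_k$;
2. a law $\mathbb Q_k$ with $H(\mathbb Q_k)$ proportional to $\bar H_k$;
3. events $E_{k,n}$, determined by $n$ observations, whose probability tends to 1 as $n\to\infty$ when the population law is $\mathbb Q_k$.

**Lemma 6.7** *One can choose $n_k>n_{k-1}$ and $\ell_k$ at each step so that the laws $\mathbb P_k=\mathbb P_{k,\ell_k}$ converge in total variation to a law $\mathbb P_\infty$ with $\mathbf P_\infty^{\otimes n_k}(E_{k,n_k})\to1$.*

*Proof* Choose $n_k$ so that $E_{k,n_k}$ has probability greater than $1-2^{-k}$ when the population law is $\mathbb Q_k$. By Lemma 6.6, the same holds for $\mathbb P_{k,\ell_k}$ if $\ell_k$ is large.

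Since $\sum_k\eta_k\le1/8$, the limit exists, and all the $\mathbb P_k$ have $\alpha\ge7/8$. Conditioning on $\{Y\ge T\}$ thus multiplies distances by at most 3. Hence

$$\|\mathbf P_\infty^{\otimes n_k}-\mathbf P_k^{\otimes n_k}\|\le3n_k\sum_{j>k}\eta_j\le2^{-k}.\qquad\square$$

The first two constructions share some notation. Under $\mathbb P_0$, $X$ and $T$ are independent and uniform on $(0,1)$, and $Y=1$. Put $B_0=[0,1/2]$. At step $k$ we choose an interval $I_k\subset(0,1)$ of length $p_k\le\eta_k$. We change the conditional law of $(Y,T)$ only on the set

$$\big\{x\in B_{k-1}:\{\ell x\}\in I_k\big\},$$

whose measure is at most $p_k$. Call this set $A_k$ when $\ell=\ell_k$, and put $B_k=B_{k-1}\setminus A_k$. The set $B_\infty=\bigcap_kB_k$ has measure at least $1/4$.

*Proof of Theorem 4.2, necessity* Let $U$ and $U'$ be uniform on $(0,1)$, independent of each other and of $X$. Every $\mathbb P_k$ will have the form

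$$Y=m_k(X),\qquad T=UY,$$

where $m_k$ takes finitely many values in $(0,1]$ and equals 1 on $B_k$.

At step $k$, let $r_k\ge1$ be a function of period 1 with finitely many values, equal to 1 on $[0,1)\setminus I_k$. Denote its mean by $\bar r_k$. To define $\mathbb P_{k,\ell}$, replace $m_{k-1}(x)$ by $1/r_k(\ell x)$ on $B_{k-1}$.

Under the average $\bar H_k$, the covariate is uniform and $T=UY$. The response is $1/r_k(U')$ on $B_{k-1}$ and $m_{k-1}(X)$ elsewhere. So

$$\bar H_k(dx,dy,dt)=y^{-1}\bar H_k(dx,dy)\,\mathbb 1_{\{0<t<y\}}\,dt.$$

This is the observed law of two admissible populations.

- Under $\mathbb Q_k$, the law of $(X,Y)$ is proportional to $y^{-1}\bar H_k(dx,dy)$, and $T$ is uniform and independent of $(X,Y)$. Condition (2) holds.
- Under $\mathbb Q_k'$, the conditional laws are those of $\mathbb Q_k$ on $B_{k-1}$ and those of $\mathbb P_{k-1}$ elsewhere. The covariate density is proportional to $\bar r_k$ on $B_{k-1}$ and to 1 on the rest of $(0,1)$.

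For both, the regression function equals $1/\bar r_k$ on $B_{k-1}$, and the covariate density is bounded away from 0. If an estimator $\tilde m_n$ is consistent at either of them, we may take

$$E_{k,n}=\Big\{\int_{B_{k-1}}|\tilde m_n(x)-1/\bar r_k|\,dx\le1/k\Big\}.$$

Under $\mathbb P_\infty$ we have $Y=m(X)$ and $T=UY$, where $m(x)=1/r_k(\ell_kx)$ on $A_k$ and $m=1$ elsewhere. This law is admissible and has $\pi=1$ and $\alpha=1$. On $E_{k,n_k}$, integration over $B_\infty$ gives

$$\int|\tilde m_{n_k}-m|\,d\mu\ge\frac14\Big(1-\frac1{\bar r_k}\Big)-\frac1k.$$

By Lemma 6.7, $\tilde m_n$ is inconsistent at $\mathbb P_\infty$ provided that $\inf_k\bar r_k>1$. It remains to choose $I_k$ and $r_k$.

For (iii), let $q$ be a nonincreasing function on $(0,1)$ whose law under Lebesgue measure is $W$. Its integer part $\lfloor q\rfloor$ is not integrable near 0. We can therefore choose disjoint intervals $I_k\subset(0,\eta_k)$, each bounded away from 0, with $\int_{I_k}\lfloor q\rfloor\ge2$. Put $r_k=\lfloor q\rfloor$ on $I_k$, so that $\bar r_k\ge2$. The estimator is consistent at $\mathbb Q_k$ by hypothesis.

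Under $\mathbb P_\infty$, $\underline G(t)=t$ on $[0,1]$ and $R=1/m(X)$. For $z\ge1$,

$$\mathbb P_\infty(R>z)\le\sum_k|\{u\in I_k:q(u)>z\}|\le W(z,\infty). \tag{18}$$

This proves (iii). Necessity in (i) follows, because laws satisfying (2) have $R=1$ and so belong to the model.

For (ii), suppose that $\mathcal W$ is not tight. There is $\delta\in(0,1)$ such that, for every $z$, some $W\in\mathcal W$ has $W(z,\infty)\ge\delta$. Take $p_k\le\min(\eta_k,\delta/2)$, and on $I_k$ let $r_k$ equal the constant

$$z_k=\frac{\delta(1-p_k)}{(1-\delta)p_k}>1.$$

Then $\bar r_k=(1-p_k)/(1-\delta)\ge(1-\delta/2)/(1-\delta)>1$.

Under $\mathbb Q_k'$, $\pi=Y$ on $B_{k-1}$ and $\pi=1$ elsewhere. So $1/\pi$ takes only the values 1 and $z_k$, the latter with probability at most $p_kz_k/\bar r_k=\delta$. Hence $\mathbb Q_k'$ belongs to the model. So does $\mathbb P_\infty$, and no estimator is consistent at all of these laws. □

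The remaining constructions use laws with two levels. Let $G^1,F^1,G^0,F^0$ be laws on the line such that variables drawn from them are almost surely in strictly increasing order. For $\lambda,\gamma\in[0,1]$, let $\mathcal L(\lambda,\gamma)$ be the law of independent variables

$$Y\sim\lambda F^1+(1-\lambda)F^0,\qquad T\sim\gamma G^1+(1-\gamma)G^0.$$

**Lemma 6.8** *Let $\lambda,\gamma:[0,1)\to[0,1]$ be Borel functions with $\int\gamma(1-\lambda)>0$. On $\{t\le y\}$,*

$$\int_0^1\mathcal L(\lambda(u),\gamma(u))\,du=c\,\mathcal L(\bar\lambda,\bar\gamma),$$

*where*

$$\bar\lambda=\frac{\int\gamma\lambda}{\int\gamma},\qquad c=\int\gamma+\frac{\int(1-\gamma)(1-\lambda)}{1-\bar\lambda},\qquad\bar\gamma=\frac1c\int\gamma.$$

*Proof* On $\{t\le y\}$, the law $\mathcal L(\lambda,\gamma)$ gives the weights $\gamma\lambda$, $\gamma(1-\lambda)$ and $(1-\gamma)(1-\lambda)$ to $F^1\otimes G^1$, $F^0\otimes G^1$ and $F^0\otimes G^0$. The three weights agree on both sides. □

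*Proof of Theorem 4.3, necessity* Suppose that (a) fails. The mirror map preserves $\alpha$ and $V$, and all laws in the model remain admissible under it. We may thus assume that some $W\in\mathcal W$ has an infinite mean. Let $q$ be as above.

Choose disjoint intervals $I_k\subset(0,\eta_k)$, each bounded away from 0, with $\int_{I_k}q=1$. Choose $0<y_k\le1/(k+1)$ with $y_kq\le1$ on $I_k$. At step $k$, let $G^1$ and $G^0$ be uniform on $(0,y_k)$ and $(y_k,1)$, and let $F^1$ and $F^0$ be the point masses at $y_k$ and 1. The conditional law on $B_{k-1}$ is then $\mathcal L(0,y_k)$. Define periodic functions by

$$(\lambda(u),\gamma(u))=\begin{cases}(1/2,\ y_kq(u)),&u\in I_k,\\ (0,\ y_k),&u\in[0,1)\setminus I_k.\end{cases}$$

Let $\mathbb P_{k,\ell}$ have the conditional law $\mathcal L(\lambda(\ell x),\gamma(\ell x))$ on $B_{k-1}$.

In Lemma 6.8 we have $\int\gamma=y_k(2-p_k)$ and $\int\gamma\lambda=y_k/2$. Also $\int(1-\gamma)(1-\lambda)\ge(1-p_k)(1-y_k)$. Consequently

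$$\bar\lambda_k=\frac1{2(2-p_k)}\longrightarrow\frac14,\qquad c_k\longrightarrow\frac43.$$

Let $\mathbb Q_k$ have the conditional law $\mathcal L(\bar\lambda_k,\bar\gamma_k)$ on $B_{k-1}$ and that of $\mathbb P_{k-1}$ elsewhere. Give it the covariate density $\{1+(c_k-1)\mathbb 1_{B_{k-1}}\}/Z_k$ on $(0,1)$. Then $H(\mathbb Q_k)=\bar H_k/Z_k$, and

$$Z_k\longrightarrow Z:=1+|B_\infty|/3>1.$$

We check that these laws belong to the model. Under $\mathbb Q_k$ and $\mathbb P_\infty$, we have $T<1$, and $Y=1$ has conditional probability at least $1/2$. So $R'\le2$. Under $\mathbb Q_k$, the response takes finitely many values, at each of which $\underline G>0$, so $R$ is bounded. Under $\mathbb P_\infty$, $G_x(t)\ge t$ on $[0,1]$, with equality for $x\in B_\infty$. Hence $R=q(\{\ell_kX\})$ if $X\in A_k$ and $Y=y_k$, and $R=1$ if $Y=1$. So (18) holds again.

Let $\theta$ be $\alpha$ or $V(1/2)$, and suppose that $\theta_n$ is consistent on the model. Take $E_{k,n}=\{|\theta_n-\theta(\mathbb Q_k)|\le1/k\}$. The total mass of $\bar H_k$ is within $\eta_k$ of $\alpha(\mathbb P_{k-1})$, so

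$$\alpha(\mathbb Q_k)\longrightarrow\alpha(\mathbb P_\infty)/Z.$$

Also, $V(1/2)$ equals $1-1/(2Z_k)$ under $\mathbb Q_k$ and $1/2$ under $\mathbb P_\infty$. In both cases Lemma 6.7 shows that, under $\mathbb P_\infty$, $\theta_{n_k}$ converges to a wrong value. So (b) and (c) fail. □

*Proof of Theorem 4.4* Identification was shown in Sect. 2. Let $\phi$ be the standard normal density. Let $G^0$ have a $C^\infty$ density supported by $[0,1]$, and let $F^0$ be its translate by 2. Under $\mathbb P_0$, the variables $X\sim\phi$, $Y\sim F^0$ and $T\sim G^0$ are independent.

Step $k$ changes the conditional laws only for $x\in(k,k+1)$. Put $D_k=[k+1/3,\,k+2/3]$ and $d_k=\int_{D_k}\phi$. Choose $\vartheta\in[1/2,1)$ and $L_k\ge k+3$ with

$$\frac{d_k}{2(1-\vartheta)}\ge k+1,\qquad d_k\Big(\frac{L_k}2-3\Big)\ge k+1.$$

Let $G^1$ and $F^1$ be the translates of $G^0$ and $F^0$ by $-L_k$. The four laws are in the required order, and $F^1$ is carried by $(-\infty,-1]$.

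Take smooth functions $\chi_1,\chi_2$ with values in $[0,1]$ and compact support in $(k,k+1)$, such that $\chi_2=1$ on $D_k$ and $\chi_1=1$ on the support of $\chi_2$. Take also smooth functions $\omega_1,\omega_2$ of period 1, with values in $[0,1]$, such that $\omega_1=1$ on the support of $\omega_2$ and

$$0<\bar\omega_1\le\min(\eta_k,e^{-L_k^2}),\qquad\bar\omega_2=\vartheta\,\bar\omega_1.$$

For instance, let $\omega_1$ be a narrow bump with steep sides, and let $\omega_2$ be a rescaled bump covering most of its plateau.

On $(k,k+1)$, give $\mathbb P_{k,\ell}$ the conditional law $\mathcal L(\lambda,\gamma)$ with

$$\lambda=\chi_2(x)\,\omega_2(\ell x),\qquad\gamma=\chi_1(x)\,\omega_1(\ell x).$$

Since $\lambda>0$ forces $\gamma=1$, no truncation occurs. The three weights are $\lambda$, $\gamma-\lambda$ and $1-\gamma$, so Lemma 6.6 applies. Also $\|\mathbb P_{k,\ell}-\mathbb P_{k-1}\|\le\int_k^{k+1}\gamma\phi\le\bar\omega_1$.

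Lemma 6.8, applied at each $x$, gives

$$\bar\lambda(x)=\vartheta\chi_2(x),\qquad c(x)=\chi_1(x)\bar\omega_1+\frac{1-\chi_1(x)\bar\omega_1}{1-\vartheta\chi_2(x)},\qquad\bar\gamma(x)=\frac{\chi_1(x)\bar\omega_1}{c(x)}.$$

These formulas also hold, trivially, where $\chi_1=0$. The three functions are smooth, and $c=1$ outside the support of $\chi_2$.

Let $\mathbb Q_k$ have covariate density $c\phi/Z_k$. Give it the conditional law $\mathcal L(\bar\lambda(x),\bar\gamma(x))$ on $(k,k+1)$ and that of $\mathbb P_{k-1}$ elsewhere. Then $H(\mathbb Q_k)=\bar H_k/Z_k$. Under $\mathbb Q_k$, the response is bounded, $G_X(Y)\ge(1-\vartheta)\bar\omega_1$ and $S_X(T-)\ge1-\vartheta$. So $\mathbb Q_k\in\mathcal S$.

On $D_k$ we have $c\ge1/\{2(1-\vartheta)\}$, so $Z_k\ge k+1$. Every truncated individual has $Y<0$, and the regression function $m_{\mathbb Q_k}$ is at most $3-L_k/2$ on $D_k$. Hence, under $\mathbb Q_k$,

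$$\alpha\le\frac1{k+1},\qquad V(0)\le\frac1{k+1},\qquad F(0)\ge1-\frac1{k+1},\qquad\int_{D_k}|m_{\mathbb Q_k}|\,\phi\ge k+1. \tag{19}$$

For a real parameter $\theta$ with estimator $\theta_n$, take $E_{k,n}=\{|\theta_n-\theta(\mathbb Q_k)|\le1/k\}$. For an estimator $\tilde m_n$ of $m$, take $E_{k,n}=\{\int_{D_k}|\tilde m_n-m_{\mathbb Q_k}|\,\phi\le1\}$.

The modifications have disjoint, locally finite supports. So $\mathbb P_\infty$ has a smooth density and a smooth regression function. Under it, $G_X(Y)=S_X(T-)=1$, and for $t>0$

$$\mathbb Ee^{t|Y|}\le e^{3t}\Big(1+\sum_ke^{tL_k-L_k^2}\Big)<\infty.$$

Thus $\mathbb P_\infty\in\mathcal S$. It has a standard normal covariate, $\alpha=1$, $V(0)=1/2$ and $F(0)\le1/8$.

By (19) and Lemma 6.7, the estimators of $\alpha$, $V(0)$ and $F(0)$ tend along $(n_k)$ to $0$, $0$ and $1$, respectively, under the corresponding law $\mathbb P_\infty$. For $m$, on $E_{k,n_k}$,

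$$\int|\tilde m_{n_k}-m|\,d\mu\ge k-\mathbb E|Y|\longrightarrow\infty.$$

In each case the estimator is inconsistent at $\mathbb P_\infty$. □
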